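# Fair Correlation Clustering Beyond the Vertex Cover Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair Correlation Clustering is known to be fixed-parameter tractable w.r.t. the vertex cover number, with no restriction on the colors or the fairlet size. We ask which other kinds of graph structure offer such a guarantee. For sparse hereditary classes, there are none. For dense graphs, we show that the problem is polynomial at neighborhood diversity two and NP-hard on the disjoint union of three cliques. Our main result classifies all but finitely many of the patterns that describe graphs of bounded neighborhood diversity. The problem is polynomial if the resulting graphs are complete multipartite or have no three independent vertices, and NP-hard otherwise.

## 1 Introduction

Correlation Clustering [4] groups objects on the basis of pairwise similarity. Given a graph, it seeks a partition of the vertices of minimum *cost*, which is the number of edges between clusters plus the number of non-edges inside clusters. If the vertices carry colors that represent protected groups, one may also require every cluster to contain the colors in the same proportions as the whole graph. This notion of *fairness* is due to Chierichetti, Kumar, Lattanzi and Vassilvitskii [9], and the smallest multiset of colors with the right proportions is called the *fairlet*.

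> **Fair Correlation Clustering (FCC)**
> **Input:** A graph $G$ on $n$ vertices, a coloring $\chi:V(G)\to[\kappa]$ and an integer $B$.
> **Question:** Does $G$ have a fair clustering whose cost does not exceed $B$?

Early work on FCC concerned approximation [1,2]. Casel, Friedrich, Schirneck and Wietheger [6] proved NP-hardness on 2-colored trees of diameter 4. Blaha, Ganian, Gillig, Højlev and Wietheger [5] then gave algorithms under several graph parameters. Those for treewidth and treedepth need small fairlets, but their algorithm for the vertex cover number handles *every* coloring. This matters because large fairlets arise easily: a fairlet has at least $\kappa$ elements.

In this work, we ask how far that result extends. *Which graphs are simple enough to be fairly clustered in polynomial time, however they are colored?*

**Contributions.** We start with a short argument showing that on sparse graphs, the vertex cover number is exactly the right parameter.

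**Theorem 1.** *Let $\mathcal G$ be a hereditary graph class that excludes some $K_{t,t}$ as a subgraph. FCC on $\mathcal G$ is in P if $\mathcal G$ has bounded vertex cover number, and NP-hard otherwise.*

We therefore turn to dense graphs. On disjoint unions of cliques, FCC is the *closest fair clustering* problem, which Chakraborty et al. [7,8] showed to be NP-hard even with three equally frequent colors. This excludes parameters such as the twin-cover number and clique-width. However, their instances have unboundedly many cliques. They leave open the *neighborhood diversity* [14], that is, the number of classes of twin vertices, which is at most $2^k+k$ on graphs with a vertex cover of size $k$.

**Theorem 2.** *FCC is NP-hard on disjoint unions of three cliques, even if all colors are equally frequent.*

Thus, optimally repairing an unfair clustering is hard even if it has only three clusters. The number three is tight, since neighborhood diversity two is tractable (Corollary 1). Despite Theorem 2, two infinite families admit algorithms for arbitrary colorings. The first consists of the graphs with no three pairwise non-adjacent vertices.

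**Theorem 3.** *FCC is in FPT w.r.t. the neighborhood diversity on $3K_1$-free graphs.*

**Theorem 4.** *FCC is in XP w.r.t. the neighborhood diversity on complete multipartite graphs, that is, on $(K_1+K_2)$-free graphs.*

These results hold for different reasons. In the first case, some optimal clustering has at most twelve clusters, and the difficulty is to optimize an indefinite quadratic function over many colors. In the second, there can be many clusters, but we show that they can be assembled from few kinds of building blocks.

Our main result says that there is no third infinite family. A graph of bounded neighborhood diversity is a *blow-up* of a small *pattern* $H$, whose vertices are replaced by cliques or independent sets. Let FCC($H$) be the restriction of FCC to blow-ups of $H$. It suffices to consider *reduced* patterns, in which no two vertices can be merged (see Section 2).

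**Theorem 5.** *For all but finitely many reduced patterns $H$, the following holds. If all blow-ups of $H$ are $3K_1$-free, or all are complete multipartite, then FCC($H$) is in P. Otherwise, FCC($H$) is NP-hard.*

The proof uses Ramsey theory to find one of three configurations in $H$, and gives a reduction for each. As a consequence, we obtain a dichotomy without exceptions for classes defined by one forbidden induced subgraph (Corollary 2).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $e_t$ for the $t$-th unit vector, and $\|\cdot\|$ for the Euclidean norm. A graph is *$F$-free* if it has no induced copy of $F$, and a class is *hereditary* if it is closed under induced subgraphs. A problem with parameter $k$ is in FPT if it is solvable in time $f(k)n^{O(1)}$, and in XP if it is solvable in time $n^{f(k)}$, for a computable $f$.

Let $q$ be the greatest common divisor of the sizes of the color classes, and let color $i$ occur $qc_i$ times. The fairlet size is $\tilde c=\sum_i c_i$. A vertex set is *fair* if, for some integer $d$, it has $dc_i$ vertices of every color $i$. If $d=1$, we call it a *block*. A *solution* is a fair clustering of minimum cost. It is *coarse* if no solution has fewer clusters.

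**Patterns.** A *pattern* $H$ is a graph on $[k]$ in which loops are allowed. Its vertices are called *types*, and $A$ denotes its 0/1 adjacency matrix. A *blow-up* of $H$ is a graph whose vertices can be assigned types so that distinct vertices of types $s$ and $t$ are adjacent exactly if $A_{st}=1$. Types may remain unused. We call $H$ *$F$-free* if all its blow-ups are $F$-free.

The pattern is *reduced* if the rows of $A$ are distinct. Merging types with equal rows does not change the set of blow-ups. The *neighborhood diversity* of $G$ is the least number of types in a pattern of which $G$ is a blow-up. Such a pattern and the assignment of types can be computed in polynomial time [14]. We let $n_{it}$ be the number of vertices of color $i$ and type $t$.

**Profiles and Values.** The *profile* of a vertex set is the vector $x\in\mathbb Z^k$ that counts its vertices of each type. With $J$ the all-ones matrix, define
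$$\langle x,y\rangle=x^\top(2A-J)y .$$
For disjoint sets with profiles $x$ and $y$, this is the number of edges minus the number of non-edges between them. For a single set, $\langle x,x\rangle$ is twice the corresponding difference inside the set, plus $\sum_t(2A_{tt}-1)x_t$.

The *value* of a clustering is the sum of $\langle x,x\rangle$ over the profiles of its clusters. The cost then equals a constant depending on the instance minus half the value (compare [5, Observation 2]). Hence the solutions are the fair clusterings of maximum value. Merging two clusters preserves fairness and adds $2\langle x,y\rangle$ to the value, which gives:

**Observation 1.** Any two distinct clusters of a coarse solution have profiles with $\langle x,y\rangle<0$.

We also need to split fair sets evenly.

**Lemma 1.** *A fair set of size $d\tilde c$ with profile $x$ can be partitioned in polynomial time into $d$ blocks, each with $\lfloor x_t/d\rfloor$ or $\lceil x_t/d\rceil$ vertices of every type $t$.*

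*Proof.* Form a bipartite multigraph between colors and types, with one edge for each vertex of the set. By de Werra's theorem [18], its edges can be partitioned in polynomial time into $d$ classes so that every node of degree $\delta$ meets $\lfloor\delta/d\rfloor$ or $\lceil\delta/d\rceil$ edges of each class. Color $i$ has degree $dc_i$, so the classes are blocks. ∎

## 3 A Note on Sparse Graphs

Before turning to patterns, we settle the sparse case. The only obstruction is a large induced matching.

*Proof of Theorem 1.* The positive part is [5, Theorem 1]. Otherwise, the graphs in $\mathcal G$ contain arbitrarily large matchings $u_1v_1,u_2v_2,\dots$. Label each pair $i<j$ by which of $u_iu_j$, $u_iv_j$, $v_iu_j$, $v_iv_j$ are edges. Ramsey's theorem gives arbitrarily large index sets on which the label is constant. A non-empty constant label on $2t$ indices yields a $K_{t,t}$ between the first $t$ and the last $t$ of them. Hence $\mathcal G$ contains every disjoint union of edges.

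We reduce from 3-edge-colorability of cubic graphs, which is NP-hard [13]. Let $D$ be a cubic graph on $\nu\ge4$ vertices. For every edge $uv$ of $D$, let $G$ have an isolated edge whose endpoints are colored $u$ and $v$. Then $q=3$, and a block has one vertex of each color.

At most $\nu$ of the $\nu^2$ pairs between two disjoint blocks are edges, which is fewer than half. So every solution consists of three blocks. Its cost is $3\binom\nu2-|E(G)|$ plus twice the number of edges between the blocks. This last number can be zero exactly if $E(D)$ splits into three perfect matchings. ∎

## 4 Hardness on Three Cliques

In this section we prove Theorem 2, using two tools that we will reuse in Section 7. The first lets us assume that all clusters are blocks. On forests this comes for free [6], whereas here we enforce it with extra colors.

A *table* over $H$ with $q$ columns is a non-empty list of *rows*, each a multiset of $q$ types. An *arrangement* distributes the entries of every row over the columns, one per column. If $x_j$ counts the types in column $j$, the *score* of the arrangement is $\sum_j x_j^\top Ax_j$. The problem Table($H$) asks whether a given table has an arrangement whose score reaches a given threshold.

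The sum $\sum_jx_j$ does not depend on the arrangement. Therefore, adding one fixed vector to all $x_j$ shifts all scores by the same, easily computed constant. We will ignore such shifts.

**Lemma 2.** *If $H$ is not $3K_1$-free, then Table($H$) reduces in polynomial time to FCC($H$) with equally frequent colors.*

*Proof.* Let $v$ be the profile of three independent vertices in a blow-up of $H$. Then $\langle v,v\rangle\le-6+3=-3$. Given a table with $R$ rows, set $N=3R$ and add, for each type $t$, exactly $Nv_t$ rows whose entries are all $t$. This only shifts the scores. Now create a vertex for every entry, with the entry as its type and the row as its color.

A block takes one entry from each row. Its profile is thus $Nv+y$, where $y\geq0$ has entry sum $R$. Any two blocks satisfy
$$\langle Nv+y,Nv+y'\rangle\le-3N^2+6NR+R^2<0 .$$
Splitting a larger fair cluster into blocks therefore increases the value, so all solutions are partitions into blocks. These partitions correspond to arrangements, and their value is twice the score minus $q\tilde c^2$. ∎

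The second tool encodes a sequence of numbers in a table. It uses conjugate sequences, as in the Gale–Ryser theorem. A *direction* is a vector $r=e_s-e_t$ with $s\ne t$. For a sequence $U$ of $q$ non-negative integers, the *track* $(r,U)$ has one row for each $h\in[\max U]$. This row has $|\{j:U_j\ge h\}|$ entries $s$, and its other entries are $t$.

The *state* of the track in an arrangement is the vector $u$, where $u_j$ counts its entries $s$ in column $j$. Up to the fixed vector $(\max U)e_t$, the track contributes $u_jr$ to $x_j$.

**Lemma 3.** *Consider a track $(r,U)$ and any of its states $u$.*

1. *We have $\sum_ju_j=\sum_jU_j$, and every permutation of $U$ is a state.*
2. *We have $\|u\|\le\|U\|$, with equality only if $u$ is a permutation of $U$.*
3. *For $\omega\in\mathbb R^q$, the product $\omega\cdot u$ is maximized by a permutation of $U$ that is ordered like $\omega$. If the entries of $\omega$ are distinct, no other state is a maximizer.*
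4. *If $r^\top Ar\ge0$, then in any arrangement we can turn the state into a permutation of $U$ without changing other rows or decreasing the score.*

*Proof.* Let $S_h$ be the set of columns in which row $h$ has the entry $s$. The sizes $|S_h|$ are prescribed, and $u$ is the sum of the indicator vectors of the $S_h$. The choices with $S_1\supseteq S_2\supseteq\cdots$ yield precisely the permutations of $U$. This proves (1). For (2), note that
$$\|u\|^2=\sum_{h,h'}|S_h\cap S_{h'}|\le\sum_{h,h'}\min(|S_h|,|S_{h'}|)=\|U\|^2,$$
with equality only if the sets are nested. For (3), it is optimal to let every $S_h$ consist of the columns with the largest $\omega_j$, breaking ties consistently. Without ties, this choice is forced. For (4), the score as a function of $u$ has the form $(r^\top Ar)\|u\|^2+\omega\cdot u+\mathrm{const}$. The permutation from (3) maximizes both terms. ∎

We reduce from Numerical 3-Dimensional Matching (N3DM). Its input consists of an integer $\tau$ and three sequences $U,U',U''$, each of $q$ positive integers, with total sum $q\tau$. It asks whether the sequences can be permuted so that they add up to $(\tau,\dots,\tau)$. The problem is NP-hard even if the numbers are given in unary [11]. We write $\sigma=\|U\|^2+\|U'\|^2+\|U''\|^2$.

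*Proof of Theorem 2.* Here $A$ is the $3\times3$ identity matrix. Form the table with the tracks $(e_1-e_2,U)$, $(e_2-e_3,U')$ and $(e_3-e_1,U'')$. Each direction has squared length 2, and any two have product $-1$. For states $u,u',u''$, the score is therefore
$$3\left(\|u\|^2+\|u'\|^2+\|u''\|^2\right)-\|u+u'+u''\|^2 .$$
By Lemma 3, the first term is at most $3\sigma$, with equality exactly if all three states are permutations of their sequences. The entries of $u+u'+u''$ sum to $q\tau$. Its squared norm is thus at least $q\tau^2$, with equality exactly if all entries equal $\tau$. So the score $3\sigma-q\tau^2$ is reached if and only if the N3DM instance is a YES-instance. Lemma 2 completes the proof. ∎

## 5 Tractability on $3K_1$-Free Graphs

Towards Theorem 3, we first solve the problem on arbitrary graphs when there are few clusters of known sizes. We use the following result of Hemmecke, Onn and Romanchuk [12] on *$n$-fold integer programs*. For integer matrices $A_1,A_2$, a linear function of non-negative integer vectors $Y^1,\dots,Y^\kappa$ can be optimized subject to
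$$\textstyle A_1\sum_iY^i=b^0,\qquad A_2Y^i=b^i\quad(i\in[\kappa])$$
in time $f(A_1,A_2)$ times a polynomial in the input size, for a computable $f$.

Our objective is quadratic and in general neither convex nor concave. We linearize it by branching on its directional derivatives, an idea taken from Lokshtanov's algorithm for integer quadratic programs with few variables [15].

**Lemma 4.** *Let $G$ have neighborhood diversity $k$, and let $d_1,\dots,d_\ell$ be positive integers with sum $q$. A cheapest fair clustering with cluster sizes $d_1\tilde c,\dots,d_\ell\tilde c$ can be computed in time $f(k+\ell)\,n^{O(1)}$ for a computable $f$.*

*Proof.* Let $P_i$ be the set of non-negative integer $\ell\times k$ matrices with row sums $d_jc_i$ and column sums $n_{it}$. These describe the ways to distribute color $i$. Let $P$ be the set of all sums $Y^1+\dots+Y^\kappa$ with $Y^i\in P_i$. Writing $X_j$ for the $j$-th row of $X$, put $[X,Y]=\sum_j\langle X_j,Y_j\rangle$. Our task is to maximize $[X,X]$ over $P$. For the analysis, fix a maximizer $X=\sum_iX^i$.

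*Moves.* A *move* is a matrix in $\{-1,0,1\}^{\ell\times k}$ whose row and column sums vanish. Let $\Gamma$ be the set of moves $g$ such that $X^i+g\ge0$ for some $i$. Then:

- (a) $X+g\in P$ for all $g\in\Gamma$.
- (b) For every $Y\in P$, the matrix $Y-X$ is a sum of elements of $\Gamma$, with repetitions allowed.

Claim (a) is immediate. For (b), view $Y^i-X^i$ as a circulation on $K_{\ell,k}$ and decompose it into directed cycles. Each cycle is a move $g$ for which $X^i+g$ lies entrywise between $X^i$ and $Y^i$, so $g\in\Gamma$.

By Tucker's theorem of the alternative [17], every finite set $\Gamma$ of integer vectors has a subset $\Gamma_0$, positive integers $\lambda_g$ for $g\in\Gamma_0$, and an integer vector $\eta$ such that
$$\sum_{g\in\Gamma_0}\lambda_gg=0,\qquad \eta\cdot g=0\ \text{ on }\Gamma_0,\qquad\eta\cdot g<0\ \text{ on }\Gamma\setminus\Gamma_0 .$$
We compute these objects from $\Gamma$ alone, so their sizes are bounded in terms of $k+\ell$.

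Let $\beta_g=[X,g]$ for $g\in\Gamma_0$. By (a) and the optimality of $X$, we have $2\beta_g\le-[g,g]\le\ell k^2$. Since $\sum_g\lambda_g\beta_g=0$, each integer $\beta_g$ is also bounded from below in terms of $k+\ell$.

*The algorithm.* Branch over all choices of $\Gamma$ and of the $\beta_g$ within these bounds. In each branch, find a rational matrix $\theta$ with $\theta\cdot g=\beta_g$ for all $g\in\Gamma_0$. Compute $\mu=\max_{Y\in P}\eta\cdot Y$, and then maximize $\theta\cdot Y$ subject to
$$Y\in P,\qquad\eta\cdot Y=\mu,\qquad[Y,g]=\beta_g\quad(g\in\Gamma_0).$$
Discard the branch if $\theta$ or $Y$ does not exist, and return the best clustering found in any branch. Both optimization steps are $n$-fold integer programs whose matrices have dimensions and entries bounded in terms of $k+\ell$. This gives the running time.

*Correctness.* Consider the branch that matches $X$. Here $\theta$ exists because $[X,\cdot]$ is linear. By (b) we have $\mu=\eta\cdot X$, so $X$ is feasible for the second program. Let $Y$ be the computed optimum and $W=Y-X$. By (b) and $\eta\cdot W=0$, the matrix $W$ is a sum of elements of $\Gamma_0$. Consequently $[X,W]=[Y,W]=\theta\cdot W\ge0$, and
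$$[Y,Y]-[X,X]=[X,W]+[Y,W]\ge0 .$$
So $Y$ is optimal. ∎

*Proof of Theorem 3.* Pfender [16] proved that a 13-partite graph contains a triangle whenever the edge density between every two parts exceeds $1/2$. By Observation 1, more than half of the pairs between any two clusters of a coarse solution are edges of the complement of $G$. This complement is triangle-free, so there are at most 12 clusters. We branch over the $O(n^{11})$ choices of their number and sizes, and apply Lemma 4. ∎

## 6 XP Tractability on Complete Multipartite Graphs

A complete multipartite graph has one loopless type for each part with at least two vertices, and at most one looped type, which holds the remaining vertices. Distinct types are adjacent. Solutions may now have many clusters, so we bound the variety of their blocks instead.

**Lemma 5.** *Every colored complete multipartite graph of neighborhood diversity $k$ has a solution whose clusters can be partitioned into blocks with at most $L=(2k+2)^k+2^k$ distinct profiles in total.*

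*Proof.* Take a coarse solution. For a cluster of size $d\tilde c$ with profile $x$, let its *mean* $p$ be the restriction of $x/d$ to the loopless types. For any two clusters, equal or not,
$$\langle x,x'\rangle=dd'\left(\tilde c^2-2\,p\cdot p'\right).$$
By Observation 1, distinct clusters satisfy $p\cdot p'>\tilde c^2/2$.

Call a cluster *large* if $d\ge2$, and partition each large cluster into blocks by Lemma 1. Across the blocks of one cluster, each coordinate takes at most two consecutive values and thus has variance at most $1/4$. As separate clusters, these blocks would therefore have total value at least $d(\tilde c^2-2\|p\|^2-k/2)$. By optimality,
$$d^2\left(\tilde c^2-2\|p\|^2\right)\ge d\left(\tilde c^2-2\|p\|^2-k/2\right).$$
That is, $(d-1)(2\|p\|^2-\tilde c^2)\le k/2$, which implies $\|p\|^2\le\tilde c^2/2+k/4$. Any two large clusters hence satisfy
$$\|p-p'\|^2=\|p\|^2+\|p'\|^2-2\,p\cdot p'<k/2 .$$
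So all blocks of all large clusters differ from one fixed mean by less than $k+1$ in each loopless coordinate. These coordinates determine the profile of a block, because its size is $\tilde c$. This leaves at most $(2k+2)^k$ profiles.

The other clusters are single blocks. We repartition their union by Lemma 1. In every coordinate this minimizes the sum of squares, so the value does not decrease. The new blocks have at most $2^k$ profiles. ∎

*Proof of Theorem 4.* Branch over all profiles $f_1,\dots,f_L$ with entry sum $\tilde c$ and all multiplicities $m_1,\dots,m_L\ge0$ with sum $q$. By Lemma 1, $V(G)$ can be partitioned into blocks with these profiles and multiplicities if and only if it can be partitioned into $L$ fair sets with profiles $m_1f_1,\dots,m_Lf_L$.

We test the latter condition by dynamic programming over the colors. The table stores all $L\times k$ matrices that can arise as the profiles of the $L$ sets, restricted to the colors processed so far. Color $i$ may add any non-negative integer matrix with row sums $m_lc_i$ and column sums $n_{it}$.

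If the test succeeds, it remains to group the blocks into clusters. For an integer vector $0\le\mu\le m$, let $\mathrm{best}(\mu)$ be the largest value obtainable from $\mu_l$ blocks of each profile $f_l$. Then $\mathrm{best}(0)=0$ and
$$\mathrm{best}(\mu)=\max_{0\le\nu\le\mu,\ \nu\ne0}\Big(\mathrm{best}(\mu-\nu)+\Big\langle\sum_l\nu_lf_l,\sum_l\nu_lf_l\Big\rangle\Big).$$
Every successful branch yields a fair clustering, and by Lemma 5 one of them yields a solution. The total time is $n^{O(Lk)}$. ∎

We can now show that Theorem 2 is tight.

**Corollary 1.** *FCC is in P on graphs of neighborhood diversity at most two.*

*Proof.* Theorems 3 and 4 cover all such graphs except a clique together with isolated vertices. There, a cluster of size $s$ with $a$ clique vertices has value $2a^2-s^2$. Sort the clusters of a solution by non-increasing $a$. No isolated vertex lies in an earlier cluster than a clique vertex of the same color, since swapping the two would increase the value.

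List each color class with its clique vertices first, and cut the list into $q$ consecutive pieces of equal size. Let the $j$-th block consist of the $j$-th pieces. By the above, some solution groups these blocks into intervals. The best such grouping is found by dynamic programming over prefixes. ∎

## 7 Hardness for All Remaining Large Patterns

To prove Theorem 5, we need two more reductions. The first simulates the three tracks of Theorem 2 by six tracks that interact along a cycle.

**Lemma 6.** *Let $X$ and $Y=\{y_1,y_2,y_3\}$ be sets of types such that $A$ is constant on $X\times X$ and constant on $Y\times Y$. Suppose that for each $i\in[3]$, there are two types in $X$ whose rows, restricted to $Y$, differ exactly at $y_i$. Then Table($H$) is NP-hard.*

*Proof.* By assumption, there are directions $\rho_1,\rho_2,\rho_3$ supported on $X$ such that $\rho_i^\top Ae_{y_l}$ is 1 for $i=l$ and 0 otherwise. Given an N3DM instance, set $N=q\tau^2$ and form the following tracks.

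| Track | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Direction | $\rho_1$ | $e_{y_1}-e_{y_2}$ | $-\rho_2$ | $e_{y_3}-e_{y_2}$ | $-\rho_3$ | $e_{y_3}-e_{y_1}$ |
| Sequence | $U$ | $NU$ | $NU$ | $U$ | $U'$ | $U''$ |

We have $r^\top Ar'=0$ whenever the directions $r,r'$ are both supported on $X$ or both on $Y$. For states $u^1,\dots,u^6$, half the score therefore equals $S-S'$, where
$$S=u^1\cdot u^2+u^2\cdot u^3+u^3\cdot u^4,\qquad S'=u^4\cdot u^5+u^5\cdot u^6+u^6\cdot u^1\ge0 .$$
By Lemma 3(4), we may assume that every state is a permutation of its sequence. Let $S^*=(N^2+2N)\|U\|^2$. If $u^1=u^2/N=u^3/N=u^4$, then $S=S^*$ and
$$S-S'=S^*+\tfrac12\left(\sigma-\|u^1+u^5+u^6\|^2\right).$$
Otherwise $S-S'\le S^*-N$, because two distinct permutations of $U$ have product at most $\|U\|^2-1$.

The threshold $S^*+\frac12(\sigma-q\tau^2)$ exceeds $S^*-N$. Hence $S-S'$ can reach it if and only if there are permutations with $u^1+u^5+u^6=(\tau,\dots,\tau)$. ∎

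The second reduction shows that a large complete multipartite pattern becomes hard as soon as it is extended to one that allows an induced $K_1+K_2$. We use that subgraph to fix the order of the columns, and then give each column its own target.

We reduce from 3-Color Tomography, which Dürr, Guiñez and Matamala [10] proved NP-hard. It asks whether an $m\times q$ grid can be filled with three symbols so that each row and each column contains a prescribed number of copies of each symbol. The numbers for a row sum to $q$, and those for a column sum to $m$.

**Lemma 7.** *If $H$ has 20 pairwise adjacent loopless types and is not $(K_1+K_2)$-free, then Table($H$) is NP-hard.*

*Proof.* There are types $a,b,b'$, possibly with $b=b'$, such that $A_{bb'}=1$ and $A_{ab}=A_{ab'}=0$. In particular, $a\notin\{b,b'\}$. The directions $r=e_b-e_a$ and $r'=e_{b'}-e_a$ satisfy
$$r^\top Ar\ge0,\qquad r'^\top Ar'\ge0,\qquad r^\top Ar'=1+A_{aa}\ge1 .$$

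At least 17 of the 20 types differ from $a,b,b'$. Three of these, say $z_1,z_2,z_3$, agree in their adjacency to each of $a,b,b'$. The vector $\varphi=A(r+r')$ thus has a common entry $\varphi_z$ at $z_1,z_2,z_3$. Since $\varphi_b-\varphi_a=r^\top A(r+r')>0$, some $w\in\{a,b\}$ has $\varphi_w\ne\varphi_z$. Let $\varepsilon\in\{-1,1\}$ be the sign of $\varphi_z-\varphi_w$.

*Construction.* Let $T_{ji}$ be the prescribed number of copies of symbol $i$ in column $j$ of the grid. Put $O^i_j=jm-\varepsilon T_{ji}$. As $0\le T_{ji}\le m$, each sequence $O^i$ is non-negative and non-decreasing. The table consists of:

- $m$ *grid rows*, which contain $z_1,z_2,z_3$ as often as the rows of the grid must contain the three symbols;
- three *offset tracks* $(\varepsilon(e_{z_i}-e_w),O^i)$ for $i\in[3]$;
- two *anchor tracks* with directions $r$ and $r'$, each with the sequence $(N,2N,\dots,qN)$.

Here $N=5q^2R^2$, where $R$ is the total number of rows outside the anchor tracks.

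*The anchors agree.* By Lemma 3(4), there is an optimal arrangement with anchor states $N\pi$ and $N\pi'$, where $\pi,\pi'$ are permutations of $(1,\dots,q)$. Let $y_j$ count the types in column $j$ outside the anchors. Up to a constant, the score is $S_2+S_1+S_0$, where
$$S_2=2(1+A_{aa})N^2\,\pi\cdot\pi',\qquad S_1=2N\sum_j(\pi_jr+\pi'_jr')^\top Ay_j,\qquad S_0=\sum_jy_j^\top Ay_j .$$
We have $|S_1|\le4Nq^2R$ and $0\le S_0\le qR^2$. If $\pi\ne\pi'$, then replacing $\pi'$ by $\pi$ increases $S_2$ by at least $2N^2>8Nq^2R+qR^2$, contradicting optimality. So $\pi=\pi'$, and we renumber the columns so that $\pi_j=j$.

*The offsets are sorted.* Now $S_1=2N\sum_jj\,(\varphi\cdot y_j)$. The grid rows contribute $m\varphi_z$ to each $\varphi\cdot y_j$, however they are arranged. If $o^i$ is the state of the $i$-th offset track, then
$$S_1=\mathrm{const}+2N\,|\varphi_z-\varphi_w|\sum_i\sum_jj\,o^i_j .$$
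By Lemma 3(c), replacing any $o^i\ne O^i$ by $O^i$ increases $S_1$ by at least $2N>qR^2$. Hence $o^i=O^i$ for all $i$.

*The grid rows.* With the tracks fixed, only $S_0$ can still vary. Let $p_{ji}$ count the entries $z_i$ that the grid rows place in column $j$, so that $\sum_ip_{ji}=m$. The profile $\hat p_j=\sum_ip_{ji}e_{z_i}$ satisfies
$$\hat p_j^\top A\hat p_j=m^2-\sum_ip_{ji}^2,\qquad(e_{z_i}-e_w)^\top A\hat p_j=m-p_{ji}-mA_{wz_1}.$$
Therefore
$$S_0=\mathrm{const}-\sum_{j,i}\left(p_{ji}^2+2\varepsilon O^i_jp_{ji}\right)=\mathrm{const}'-\sum_{j,i}(p_{ji}-T_{ji})^2,$$
where the last step uses that $\sum_ijm\,p_{ji}=jm^2$ is fixed.

The maximum score thus equals $K-\min\sum_{j,i}(p_{ji}-T_{ji})^2$, where $K$ is computable in polynomial time and the minimum ranges over all arrangements of the grid rows. It reaches $K$ exactly if the grid can be filled. ∎

It remains to show that every large pattern contains one of our three configurations. We use a theorem of Balogh and Bollobás [3]. For every $m$, each 0/1 matrix with sufficiently many distinct rows has rows $x_1,\dots,x_m$ and columns $y_1,\dots,y_m$ that form one of three submatrices: the entry $(x_i,y_l)$ is 1 exactly if $i=l$, exactly if $i\ne l$, or exactly if $i\le l$.

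*Proof of Theorem 5.* The positive part follows from Theorems 3 and 4. Let $H$ be a reduced pattern that is neither $3K_1$-free nor $(K_1+K_2)$-free. By Lemma 2, it suffices to show that Table($H$) is NP-hard once $H$ has sufficiently many types.

Apply the above theorem to $A$ with a large $m$. By the pigeonhole principle and Ramsey's theorem, we can pass to 20 indices on which each of the four quantities
$$A_{x_ix_i},\qquad A_{y_iy_i},\qquad A_{x_ix_l}\ \ (i\neq l),\qquad A_{y_iy_l}\ \ (i\ne l)$$
is constant. Renumber these indices as $1,\dots,20$, preserving their order, and let $X$ and $Y$ be the corresponding sets of types.

If $X$ or $Y$ consists of pairwise non-adjacent looped types, the proof of Theorem 2 applies. If $X$ or $Y$ consists of pairwise adjacent loopless types, Lemma 7 applies.

Otherwise, $A$ is constant on $X\times X$ and on $Y\times Y$. Restrict the rows to $\{y_1,y_2,y_3\}$ and let $i\in[3]$. In the first two submatrices, rows $x_i$ and $x_4$ differ exactly at $y_i$. In the third, rows $x_i$ and $x_{i+1}$ do. So Lemma 6 applies. ∎

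If every type has a loop, the statement of Theorem 5 holds without exceptions, since such a pattern is either $3K_1$-free or contains the pattern of three cliques. The exceptions also disappear in the following setting.

**Corollary 2.** *If $F$ is an induced subgraph of $3K_1$ or of $K_1+K_2$, then FCC on $F$-free graphs is in XP w.r.t. the neighborhood diversity. For every other graph $F$, it is NP-hard on $F$-free graphs of constant neighborhood diversity.*

*Proof.* The first claim follows from Theorems 3 and 4. A graph with no induced $P_3$ or $K_3$ is a disjoint union of vertices and edges. Hence every other $F$ contains an induced $P_3$, $4K_1$, $K_3$, $2K_2$ or $2K_1+K_2$, and it suffices to treat these five graphs. Theorem 2 covers the first two. For the rest, we apply Theorem 5 to a sufficiently large pattern of the following kind.

- For $K_3$, take a loopless perfect matching. Its blow-ups are bipartite.
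- For $2K_2$, take a loopless complete graph and add an isolated loopless type. Its blow-ups are complete multipartite apart from isolated vertices.
- For $2K_1+K_2$, take a loopless complete graph and join it completely to two non-adjacent looped types. In the complement of a blow-up, each component is complete or bipartite. The complement of $2K_1+K_2$ is connected and is neither.

All these patterns are reduced, and none is $3K_1$-free or $(K_1+K_2)$-free. ∎

## 8 Concluding Remarks

For arbitrary colorings, the vertex cover algorithm of Blaha et al. [5] cannot be extended to any further sparse hereditary class unless P = NP. Among large patterns, under the same assumption, exactly two families are tractable. Our reductions for a fixed pattern need both $\kappa$ and $q$ to grow. Indeed, for neighborhood diversity $k$, dynamic programming over the numbers of vertices of each color and type solves FCC in time $n^{O(k\kappa)}$, and Lemma 4 places it in FPT w.r.t. $k+q$.

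Theorem 5 leaves finitely many patterns unclassified, and the bound on their size that comes from Ramsey's theorem is large. Some exceptions are unavoidable, since a clique together with isolated vertices is tractable and belongs to neither family. It remains open to list all of them, and to decide whether Theorem 4 can be improved to fixed-parameter tractability.

## References

1. S. Ahmadi, S. Galhotra, B. Saha, R. Schwartz. Fair correlation clustering. arXiv:2002.03508 (2020).
2. S. Ahmadian, A. Epasto, R. Kumar, M. Mahdian. Fair correlation clustering. AISTATS (2020).
3. J. Balogh, B. Bollobás. Unavoidable traces of set systems. Combinatorica 25 (2005).
4. N. Bansal, A. Blum, S. Chawla. Correlation clustering. Machine Learning 56 (2004).
5. J. Blaha, R. Ganian, K. Gillig, J. S. Højlev, S. Wietheger. Fair correlation clustering meets graph parameters. arXiv:2602.15683 (2026).
6. K. Casel, T. Friedrich, M. Schirneck, S. Wietheger. Fair correlation clustering in forests. FORC (2023).
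7. D. Chakraborty, K. Chatterjee, D. Das, T. L. Nguyen, R. Nobahari. Towards fair representation: Clustering and consensus. COLT (2025).
8. D. Chakraborty, K. Chatterjee, D. Das, T. L. Nguyen. Generalizing fair clustering to multiple groups: Algorithms and applications. arXiv:2511.11539 (2025).
9. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NIPS (2017).
10. C. Dürr, F. Guiñez, M. Matamala. Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard. SIAM J. Discrete Math. 26 (2012); arXiv:0904.3169.
11. M. R. Garey, D. S. Johnson. Computers and Intractability. Freeman (1979), problem SP16.
12. R. Hemmecke, S. Onn, L. Romanchuk. $n$-fold integer programming in cubic time. Math. Program. 137 (2013).
13. I. Holyer. The NP-completeness of edge-coloring. SIAM J. Comput. 10 (1981).
14. M. Lampis. Algorithmic meta-theorems for restrictions of treewidth. Algorithmica 64 (2012).
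15. D. Lokshtanov. Parameterized integer quadratic programming: Variables and coefficients. arXiv:1511.00310 (2015).
16. F. Pfender. Complete subgraphs in multipartite graphs. Combinatorica 32 (2012); arXiv:0910.1447, Corollary 5.
17. A. W. Tucker. Dual systems of homogeneous linear relations. In: Linear Inequalities and Related Systems. Princeton University Press (1956).
18. D. de Werra. Balanced schedules. INFOR 9 (1971).
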